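\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\PB}{\mathbf{P_B}}
\newcommand{\EB}{\mathbf{E_B}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Fl}{F_{\rm lat}}
\newcommand{\Fd}{F_{\rm deg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bf A second-order null distribution for the generalized edge-count two-sample test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized edge-count test of Chen and Friedman is calibrated by a $\chi^2_2$ limit. This paper finds the next term of its permutation null distribution. For every graph covered by their limit theorem, we give a computable approximation with error $O(\Delta^2/N)$ at each fixed threshold, where $N$ is the total sample size and $\Delta$ is the largest degree. When the degrees are not concentrated in a residue class, the correction has a closed form, given by the number of integer points in the acceptance ellipse minus its area. For the $k$-MST on data with an arbitrary density in $\R^d$, $d\ge2$, the corrected $p$-value is accurate to $O(1/N)$, while the error of the $\chi^2_2$ calibration lies between $cN^{-3/4}$ and $CN^{-3/4}(\log N)^{3/2}$. The exponent of convergence in the limit theorem is therefore exactly $3/4$ for these graphs.
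\end{abstract}

\section{Introduction}

Graph-based tests compare two samples through a similarity graph on the pooled observations, and they can be used whenever a dissimilarity between observations is available. Their natural reference distribution is the permutation distribution. On large data sets it is replaced by a limit law, so a reported $p$-value is only as accurate as that law. In this work we identify the leading error and remove it.

Friedman and Rafsky (1979) counted the between-sample edges of a minimum spanning tree (MST), or of a union of $k$ successive ones ($k$-MST). Schilling (1986) and Henze (1988) worked with nearest neighbors, and Rosenbaum (2005) with matchings. Chen and Friedman (2017) combined the two within-sample edge counts into a quadratic form $S$ that responds to both location and scale. Their main result, Theorem 5.1, states that $S$ converges to $\chi^2_2$ under the permutation null on sparse graphs without large hubs. Their Theorem 5.2 applies it to the Euclidean $k$-MST.

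Later work has mainly widened the class of graphs. Chen, Chen and Su (2018) and Chu and Chen (2019) allowed denser graphs, and the latter split $S$ into the squares of two uncorrelated statistics. Zhu and Chen (2024) weakened the conditions much further and quantified the Stein bound in their proof. For independent labels, Athreya et al.\ (2026) characterized when the number of within-sample edges is asymptotically normal. Liu, Shao and Xu (2026) obtained moderate deviations for double-index permutation statistics. These are first-order results, and they do not give the leading error term for $S$.

More is known for sums of independent identically distributed vectors. In two dimensions, Esseen (1945) bounded the chi-square error by $O(N^{-2/3})$. Yarnold (1972) showed that for lattice vectors the leading error is a lattice point discrepancy. Asylbekov, Zubov and Ulyanov (2011) used this approach to reach $O(N^{-50/73+\epsilon})$ for goodness-of-fit statistics with three cells. However, these results do not apply to $S$. One of its components is a degenerate quadratic form in labels sampled without replacement, and the graph has no prescribed structure.

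We prove an expansion of Yarnold's type for $S$, and a more general version that needs no arithmetic condition on the graph. For the $k$-MST we also show that the randomness of the graph settles the size of the lattice term, which gives the sharp exponent $3/4$. Section \ref{sec:problem} explains where the error comes from, and Section \ref{sec:new} defines the corrections. The theorems are in Section \ref{sec:asym}. Section \ref{sec:disc} discusses their limits and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{The problem}\label{sec:problem}

Let $R_1$ and $R_2$ be the numbers of edges inside the first and the second sample. The event $S\le t$ says that the integer point $(R_1,R_2)$ lies in an ellipse. On a sparse graph the axes of the ellipse have length of order $\sqrt N$, and each integer point near its boundary has probability of order $1/N$. The $\chi^2_2$ approximation replaces a sum over these points by an integral.

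About $\sqrt N$ unit cells meet the boundary, and each is counted either in full or not at all. If the rounding errors cancelled like independent signs, the error in probability would be of order $N^{1/4}/N=N^{-3/4}$. This is only a heuristic. For a fixed circle, cancellation of about this strength is the conjectured answer to the Gauss circle problem.

There is a second difficulty. If all degrees are odd, then $R_1-R_2$ has a fixed parity, and half of the integer points are never reached. More complicated patterns arise when the variation in the degrees comes from a few hubs. No correction that uses only the first two moments of $(R_1,R_2)$ can see such patterns.

We therefore use two corrections. The first keeps the exact law of $R_1-R_2$. The second is a closed formula for graphs with no periodicity in their degrees.

\section{A new approximation}\label{sec:new}

Let the sample sizes be $n$ and $m$, and put $N=n+m$, $p=n/N$, $q=m/N$. Let $G$ be a simple undirected graph on the pooled observations. It has $|G|$ edges, degrees $d_1,\dots,d_N$, mean degree $\bar d$ and largest degree $\Delta$. Put
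\[
V=\sum_{i}(d_i-\bar d)^2,\qquad L=\frac1{N^2}\sum_i(1+d_i)^4 .
\]
We write $\bP$ and $\bE$ for the permutation null distribution, under which $G$ is fixed and the first sample is a uniformly chosen set of $n$ nodes. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $R=(R_1,R_2)'$, and let $|\Sigma|=\det\Sigma$. The statistic is
\[
S=Q(R),\qquad Q(z)=(z-\mu)'\Sigma^{-1}(z-\mu).
\]

We use two conditions, in which $K\ge2$ is an arbitrary fixed integer.
\begin{itemize}
\item[(C1)] Each of $n$, $m$, $|G|$ and $V$ is at least $N/K$, and $\sum_i d_i^2\le KN$.
\item[(C2)] For every integer $h\ge2$ and every residue class modulo $h$, at least $N/K$ nodes have degree outside that class.
\end{itemize}
Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We assume that $N$ exceeds such a constant.

By Lemma 3.1 and the proof of Theorem 3.2 of Chen and Friedman (2017), $\mu=\frac{|G|}{N(N-1)}(n(n-1),m(m-1))'$ and, for $\nu\in\R^2$,
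\[
\nu'\Sigma\nu=\gamma\Big\{\Big(|G|-\tfrac{2|G|^2}{N(N-1)}\Big)(\nu_1+\nu_2)^2
+V\Big(\tfrac{n-2}{m-1}\nu_1^2-2\nu_1\nu_2+\tfrac{m-2}{n-1}\nu_2^2\Big)\Big\},
\]
where $\gamma=nm(n-1)(m-1)/\{N(N-1)(N-2)(N-3)\}$. Under (C1) this gives
\begin{equation}\label{eq:Sigma}
\nu'\Sigma\nu=pqV(p\nu_1-q\nu_2)^2+p^2q^2|G|(\nu_1+\nu_2)^2+O(|\nu|^2).
\end{equation}
In particular, both eigenvalues of $\Sigma$ lie in $[cN,CN]$.

Let $\phi_\sigma$ be the centered normal density with variance $\sigma^2=p^2q^2|G|$. The first approximation to $\bP(S\le t)$ is
\[
\Fd(t)=\sum_{z\in\Z^2:\,Q(z)\le t}\bP(R_1-R_2=z_1-z_2)\,\phi_\sigma(qz_1+pz_2-pq|G|).
\]
For the second, let $F(t)=1-e^{-t/2}$ be the $\chi^2_2$ distribution function, and define
\[
D(t)=\#\{z\in\Z^2:Q(z)\le t\}-\pi t|\Sigma|^{1/2},\qquad
\Fl(t)=F(t)+\frac{e^{-t/2}D(t)}{2\pi|\Sigma|^{1/2}} .
\]
Thus $D(t)$ is the number of integer points in the ellipse minus its area. The next lemma relates $\Fl$ to the discretized normal probability
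\[
\Pi(t)=\frac1{2\pi|\Sigma|^{1/2}}\sum_{z\in\Z^2:\,Q(z)\le t}e^{-Q(z)/2}.
\]

\begin{lemma}\label{lem:Pi}
Under (C1), for all $t\ge0$, we have $|D(t)|\le C(1+\sqrt{tN})$ and $|\Pi(t)-\Fl(t)|\le CN^{-5/4}$.
\end{lemma}

The proof is in Appendix \ref{app:Pi}.

\begin{remark}
Neither approximation needs permutations. The number $\binom Nn\bP(R_1-R_2=j-|G|)$ is the coefficient of $x^ny^j$ in $\prod_i(1+xy^{d_i})$, so $\Fd$ is computable in polynomial time from the degrees. Given $\mu$ and $\Sigma$, the count in $D(t)$ needs one square root for each of $O(1+\sqrt{tN})$ columns.
\end{remark}

\section{Asymptotics}\label{sec:asym}

\subsection{Second-order null distribution}

\begin{theorem}\label{thm:general}
Under (C1), for all $t\ge0$,
\[
|\bP(S\le t)-\Fd(t)|\le C(1+t)\frac{\Delta^2}{N}.
\]
\end{theorem}

This strengthens Theorem 5.1 of Chen and Friedman (2017) on its whole domain. Their order conditions, which their proof uses as exact orders, give (C1). They also assume $\sum_{e\in G}|A_e||B_e|=o(N^{3/2})$, where $A_e\subset B_e$ are the first and second edge neighborhoods of $e$. The edges at a node of degree $\Delta$ contribute at least $\Delta^3$ to this sum, so $\Delta^2/N\to0$. In that case $R_1-R_2$ is asymptotically normal (H\'ajek, 1960), and the sum over each line $z_1-z_2=\text{const}$ in $\Fd$ is a Riemann sum. Hence $\Fd\to F$, and their theorem follows.

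When the degrees are aperiodic, the approximation has a closed form and the bound becomes sharper and uniform in $t$.

\begin{theorem}\label{thm:lattice}
Under (C1) and (C2),
\[
\sup_{t\ge0}\Big|\bP(S\le t)-F(t)-\frac{e^{-t/2}D(t)}{2\pi|\Sigma|^{1/2}}\Big|\le CL .
\]
\end{theorem}

The two theorems are proved in Appendices \ref{app:general} and \ref{app:lattice}. We always have $L\le C\Delta^2/N$, and $L=O(1/N)$ when the degrees have a bounded fourth moment.

\subsection{Accuracy of $p$-value approximations}

Take left limits in Theorem \ref{thm:lattice}. If the observed value of $S$ is $t$, then
\begin{equation}\label{eq:pvalue}
\hat p=e^{-t/2}\Big(1-\frac{D(t-)}{2\pi|\Sigma|^{1/2}}\Big)
\end{equation}
is within $CL$ of the exact permutation $p$-value. The test that rejects when $\hat p\le\alpha$ therefore has level at most $\alpha+CL$. The correction in \eqref{eq:pvalue} is never uniformly of order $1/N$, as the next theorem shows.

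\begin{theorem}\label{thm:lower}
Under (C1), $\sup_t|\Fl(t)-F(t)|\ge cN^{-3/4}$. If (C2) also holds, then
\[
\sup_{t\ge0}|\bP(S\le t)-F(t)|\ge cN^{-3/4}-CL .
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The bound corresponds to the lower bound of Hardy (1915) in the circle problem, without its logarithm. Here it must hold for each $N$, uniformly in the center and shape of the ellipse.

\subsection{Results for multivariate data}

We now let the data, and hence the graph, be random. We write $\mathbb P$ and $\mathbb E$ for their sampling distribution, so that $\bP(S\le t)$ is a random variable. Set $S=0$ if $\Sigma$ is singular.

\begin{theorem}\label{thm:mst}
Fix $d\ge2$, $k\ge1$ and any probability density $f_0$ on $\R^d$. Let the $N$ observations be independent with density $f_0$, let $n,m\ge N/K$, and let $G$ be the Euclidean $k$-MST. The following hold for large $N$, with constants depending only on $d,k,f_0$ and $K$.
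\begin{itemize}
\item[(a)] With probability at least $1-e^{-cN}$, $\ \sup_t|\bP(S\le t)-\Fl(t)|\le C/N$.
\item[(b)] The $\chi^2_2$ approximation satisfies
\begin{align*}
cN^{-3/4}&\le\sup_t|\mathbb P(S\le t)-F(t)|\\
&\le\sup_t\big(\mathbb E|\bP(S\le t)-F(t)|^2\big)^{1/2}\le CN^{-3/4}(\log N)^{3/2}.
\end{align*}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:mst}. In (b), the first supremum is the worst error in the level of the $\chi^2_2$ test, and the second is the worst root mean square error in a permutation probability. Both have exponent $3/4$. The reason is that $V$ fluctuates by about $\sqrt N$, which moves one axis of the ellipse by about one lattice spacing. Small random perturbations of this kind have long been used in lattice point theory (Kendall, 1948; Huxley, 1995).

\section{Discussion}\label{sec:disc}

For a single fixed graph, Theorem \ref{thm:lattice} reduces the accuracy of the $\chi^2_2$ approximation to a lattice point problem. A discrepancy bound $O(\rho^\beta)$, uniform over ellipses of diameter $\rho$ and bounded axis ratio, gives error $O(N^{\beta/2-1}+L)$. Esseen's rate corresponds to $\beta=2/3$, and the exponent of Huxley (2003) is $131/208+\epsilon$. We use neither, and Theorem \ref{thm:mst} does not settle the problem for an individual ellipse.

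The condition $d\ge2$ cannot be dropped from Theorem \ref{thm:mst}. On the line the MST is a path, $R_1-R_2$ takes three values, and the limit of $S$ is not $\chi^2_2$.

Our results concern sparse graphs, and they do not cover the dense graphs of Zhu and Chen (2024). We have not determined the power of the logarithm in Theorem \ref{thm:mst}(b). The constants are not explicit, and we make no numerical claim for a particular sample size.

\section{Conclusion}\label{sec:concl}

On sparse graphs with bounded, aperiodic degrees, the main error of the $\chi^2_2$ calibration comes from the fact that edge counts are integers. Counting the integer points in one ellipse removes this error and leaves $O(1/N)$. For the Euclidean $k$-MST, the uncorrected error is $N^{-3/4}$ up to a logarithmic factor. A version of the correction is available for every graph covered by the original limit theorem.

\section*{References}
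\begingroup\small\parindent0pt\parskip3pt
Asylbekov, Zh. A., Zubov, V. N. and Ulyanov, V. V. (2011). On approximating some statistics of goodness-of-fit tests in the case of three-dimensional discrete data. \emph{Sibirsk. Mat. Zh.} 52, 728--744.

Athreya, S., Bhattacharya, B. B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E. S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 113, 1146--1155.

Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} 112, 397--409. Numbering as in arXiv:1307.6294.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} 47, 382--414.

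Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.

F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations.} Springer.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} 7, 697--717.

Gilmer, J. and Kopparty, S. (2016). A local central limit theorem for triangles in a random graph. \emph{Random Structures Algorithms} 48, 732--750.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 361--374.

Hardy, G. H. (1915). On the expression of a number as the sum of two squares. \emph{Quart. J. Math.} 46, 263--283.

Henze, N. (1988). A multivariate two-sample test based on the number of nearest neighbor type coincidences. \emph{Ann. Statist.} 16, 772--783.

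Huxley, M. N. (1995). The mean lattice point discrepancy. \emph{Proc. Edinburgh Math. Soc.} 38, 523--531.

Huxley, M. N. (2003). Exponential sums and lattice points III. \emph{Proc. London Math. Soc.} 87, 591--609.

Janson, S. and Sorkin, G. B. (2022). Successive minimum spanning trees. \emph{Random Structures Algorithms} 61, 126--172.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. \emph{Quart. J. Math.} 19, 1--26.

Levin, D. A. and Peres, Y. (2017). Counting walks and graph homomorphisms via Markov chains and importance sampling. \emph{Amer. Math. Monthly} 124, 637--641.

Liu, S., Shao, Q. and Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Penrose, M. D. and Peres, Y. (2011). Local central limit theorems in stochastic geometry. \emph{Electron. J. Probab.} 16, 2509--2544.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. \emph{J. R. Stat. Soc. B} 67, 515--530.

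Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

Schilling, M. F. (1986). Multivariate two-sample tests based on nearest neighbors. \emph{J. Amer. Statist. Assoc.} 81, 799--806.

Sidorenko, A. (1994). A partially ordered set of functionals corresponding to graphs. \emph{Discrete Math.} 131, 263--277.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

Yarnold, J. K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} 43, 1566--1580.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli} 30, 770--796.
\par\endgroup

\appendix
\section{Proofs}

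We write $r=\sqrt t$. The Bessel functions $J_0,J_1,J_2$ are bounded by $Cx^{-1/2}$ for $x>0$. The Fourier transform of the disc of radius $r$, at a frequency of length $\rho$, is $2\pi rJ_1(r\rho)/\rho$.

\subsection{Proof of Lemma \ref{lem:Pi}}\label{app:Pi}

The first bound holds because at most $C(1+r\sqrt N)$ unit cells meet the boundary of the ellipse.

For the second, let $g(x)=(e^{-|x|^2/2}-e^{-t/2})_+/(2\pi)$ on $\R^2$. Then $\int g=F(t)-te^{-t/2}/2$, and so
\[
\Pi(t)-\Fl(t)=|\Sigma|^{-1/2}\sum_{z\in\Z^2}g\big(\Sigma^{-1/2}(z-\mu)\big)-\int g .
\]
Since $2\pi g(x)=\int_0^r ve^{-v^2/2}1\{|x|\le v\}\,dv$, the Fourier transform of $g$ at a frequency of length $\rho$ is $\rho^{-1}\int_0^re^{-v^2/2}v^2J_1(\rho v)\,dv$. Integrate by parts, using $(v^2J_2(\rho v))'=\rho v^2J_1(\rho v)$. The transform is then at most $C\rho^{-5/2}$, uniformly in $t$. By Poisson summation, the display is at most $C\sum_{\nu\in\Z^2\setminus0}(\sqrt N|\nu|)^{-5/2}\le CN^{-5/4}$ in absolute value. \qed

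\subsection{Characteristic function estimates}

Assume (C1). Let $x_i$ indicate membership of the first sample, and put $\xi_i=x_i-p$. As in Chen and Friedman (2017), we start from the bootstrap null $\PB$, under which the $x_i$ are independent Bernoulli$(p)$ variables. Put
\[
T=\sum_i\xi_i,\qquad U=\sum_i(d_i-\bar d)\xi_i,\qquad W=\sum_{ij\in G}\xi_i\xi_j .
\]
Under $\PB$ these are centered and uncorrelated, with variances $Npq$, $\tau^2=pqV$ and $\sigma^2$. The permutation null is $\PB$ conditioned on $T=0$, and on that event
\[
U=R_1-R_2-(p-q)|G|,\qquad W=qR_1+pR_2-pq|G| .
\]
This affine map has determinant one. Let $\cL$ be the image of $\Z^2$. The first coordinates $u$ of its points form a coset of $\Z$, and for each $u$ the second coordinates form a coset $\cL_u$ of $\Z$. Under $\bP$, the vector $(U,W)$ has mean $(0,w_0)$ with $w_0=-pq|G|/(N-1)=O(1)$. By \eqref{eq:Sigma}, its covariance matrix is ${\rm diag}(\tau^2,\sigma^2)+O(1)$.

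For $\theta=(s,a,b)$, let $f(\theta)=\EB e^{\ii(sT+aU+bW)}$. Fourier inversion and Stirling's formula give
\begin{equation}\label{eq:cond}
\bE e^{\ii(aU+bW)}=\frac{\int_{-\pi}^{\pi}f(s,a,b)\,ds}{2\pi\PB(T=0)},\qquad
\PB(T=0)=\frac{1+O(1/N)}{\sqrt{2\pi Npq}} .
\end{equation}

Put $\delta=\Delta/\sqrt N$, so that $\max(N^{-1},\delta^4)\le L\le C\delta^2$. We write $e_N$ for any bound of the form $C\exp(-cN^{1/4})$, and $\langle x\rangle$ for the distance from $x$ to $2\pi\Z$. In the next two lemmas, $\alpha\in\R^N$ is arbitrary, $|b|\le\pi$, and
\[
\Phi=\sum_i\alpha_i\xi_i+bW,\qquad \Lambda=\sum_i\langle\alpha_i\rangle^2 .
\]

\begin{lemma}\label{lem:decay}
We have $|\EB e^{\ii\Phi}|\le\mathcal E:=Ce^{-c(\Lambda+Nb^2)}+e_N$. The bound remains true if up to four of the $\xi_i$ are frozen at arbitrary values in $[-1,1]$.
\end{lemma}

\begin{proof}
We first show that the expectation is at most $e^{-cNb^2}$ in modulus. We condition on the complement of a matching; Gilmer and Kopparty (2016) use a similar device.

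Let $B=2K^2$. At most $KN/B$ edges touch a node of degree above $B$, so at least $N/(2K)$ edges do not. Choosing greedily among the latter gives an induced matching of $cN$ edges that avoids the frozen nodes. Condition on all other labels. The expectation factors over the matching, with factors of the form $\EB e^{\ii(\beta x_i+\beta'x_j+bx_ix_j)}$. The four phases are $0,\beta,\beta'$ and $\beta+\beta'+b$. Since $\langle\beta\rangle+\langle\beta+b\rangle\ge|b|$, two of them differ by at least $|b|/2$ modulo $2\pi$. So each factor has modulus at most $1-cb^2$, which proves the claim.

Put $\Lambda'=\min(\Lambda,N^{1/4})$. It remains to prove the bound $Ce^{-c\Lambda'}$ when $Nb^2<\epsilon'\Lambda'$, for a small constant $\epsilon'$. The adjacency matrix $A$ has squared Frobenius norm $2|G|\le CN$, and
\[
\|A\|^2\le\max_i\sum_{j\sim i}d_j\le\sqrt{\Delta KN}\le CN^{3/4}.
\]
We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013) in its moment form. For independent centered variables bounded by one, and a matrix $A$ with zero diagonal, it gives $\|\xi'A\xi\|_j\le C(\sqrt j\|A\|_F+j\|A\|)$ for $j\ge2$.

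Let $W'$ be $W$ minus its mean, after freezing. It is a quadratic form in a principal submatrix of $A$ plus a linear form with coefficients bounded by 4. The above and Hoeffding's inequality give $\|W'\|_{2\ell}\le C\sqrt{\ell N}$ for $1\le\ell\le2N^{1/4}$.

Take $\ell=\lceil\epsilon\Lambda'\rceil$, and let $P$ be the Taylor polynomial of $e^{\ii bW'}$ of degree $\ell-1$ in $W'$. If $\epsilon'/\epsilon$ is small, then
\[
\|e^{\ii bW'}-P\|_2\le\frac{|b|^\ell\|W'\|_{2\ell}^\ell}{\ell!}\le\big(C|b|\sqrt{N/\ell}\big)^\ell\le e^{-\ell}.
\]
In particular, $\|P\|_2\le2$. Also, $P$ has degree at most $2\epsilon\Lambda'$ in the unfrozen labels.

Now take the Hoeffding decomposition of $X=\prod e^{\ii\alpha_i\xi_i}$, where the product is over unfrozen nodes. Its component on a set $I$ has squared norm $\prod_{i\in I}v_i\prod_{i\notin I}(1-v_i)$, where $v_i=2pq(1-\cos\alpha_i)\ge c\langle\alpha_i\rangle^2$. The part of $X$ of degree at most $2\epsilon\Lambda'$ therefore has squared norm at most
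\[
2^{2\epsilon\Lambda'}\prod(1-v_i/2)\le C2^{2\epsilon\Lambda'}e^{-c\Lambda}.
\]
For small $\epsilon$, the Cauchy--Schwarz inequality gives $|\EB PX|\le Ce^{-c\Lambda'}$, as required.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $g(b)=\EB e^{\ii\Phi}$. Then
\[
|g(b)-g(0)e^{-\sigma^2b^2/2}|\le C\delta e^{-c(\Lambda+Nb^2)}+e_N .
\]
\end{lemma}

\begin{proof}
We derive a differential equation, following the method of Tikhomirov (1980). Changing $\alpha_i$ by $2\pi$ multiplies $g$ by a constant of modulus one, so assume that $|\alpha_i|\le\pi$. Put $\eta_i=\alpha_i+b\sum_{l\sim i}\xi_l$ and $y_i=|\alpha_i|+|b|d_i$.

For smooth $H$ we have $\EB\xi_iH(\xi_i)=pq\int_{-p}^qH'$. For an edge $ij$ we have $\partial_i\partial_je^{\ii\Phi}=(\ii b-\eta_i\eta_j)e^{\ii\Phi}$. Hence
\[
g'(b)=\ii p^2q^2\sum_{ij\in G}\int_{[-p,q]^2}\EB^{ij}\big[(\ii b-\eta_i\eta_j)e^{\ii\Phi}\big]\,d\xi_i\,d\xi_j ,
\]
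where $\EB^{ij}$ holds $\xi_i$ and $\xi_j$ fixed.

Expand $\eta_i\eta_j$ into monomials, condition on the at most two further labels in each, and apply Lemma \ref{lem:decay}. This gives $|\EB^{ij}\eta_i\eta_je^{\ii\Phi}|\le y_iy_j\mathcal E$. In the same way, the derivatives of $\EB^{ij}e^{\ii\Phi}$ in $\xi_i$ and $\xi_j$ are bounded by $y_i\mathcal E$ and $y_j\mathcal E$. Since $g(b)$ is an average of the values of this function at the corners of the square, $|\EB^{ij}e^{\ii\Phi}-g(b)|\le(y_i+y_j)\mathcal E$. Therefore
\[
|g'(b)+\sigma^2bg(b)|\le\mathcal E\sum_id_i(y_i^2+|b|y_i)\le2\mathcal E\Delta\sum_iy_i^2\le C\Delta(\Lambda+Nb^2)\mathcal E .
\]
The difference in the lemma equals $\int_0^be^{-\sigma^2(b^2-v^2)/2}\{g'(v)+\sigma^2vg(v)\}\,dv$. As $\sigma^2\ge cN$, its modulus is at most $C\Delta|b|(\Lambda+Nb^2)e^{-c(\Lambda+Nb^2)}+e_N$. Decreasing $c$ completes the proof.
\end{proof}

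From now on, $\alpha_i=s+a(d_i-\bar d)$ and $\Lambda=\Lambda(s,a)$. If $|s|+\Delta|a|\le\pi$, then
\begin{equation}\label{eq:Lambda}
\Lambda(s,a)=Ns^2+Va^2 .
\end{equation}

\begin{lemma}\label{lem:edge}
Suppose $L\le1$, and let $\psi(\theta)=\exp\{-(Npqs^2+\tau^2a^2+\sigma^2b^2)/2\}$. There are homogeneous polynomials $K_3$ and $K_4$, of degrees 3 and 4, with $|K_3|\le C\sqrt L(\sqrt N|\theta|)^3$ and $|K_4|\le CL(\sqrt N|\theta|)^4$, such that
\[
f(\theta)=\psi(\theta)\big(1+K_3+K_4+K_3^2/2\big)+O\big(L^{5/4}e^{-cN|\theta|^2}+e_N\big)
\]
for all $\theta\in[-\pi,\pi]^3$ with $|a|\le1/(2\Delta)$. Under (C2), this holds for all $\theta\in[-\pi,\pi]^3$.
\end{lemma}

\begin{proof}
Write $sT+aU+bW$ as a sum of terms $(s-a\bar d)\xi_i$, indexed by nodes, and terms $a\xi_i+a\xi_j+b\xi_i\xi_j$, indexed by edges. Each term is bounded by $C|\theta|$. Join two indices, equal or not, when they share a node. This is a dependency graph $H$, with loops. A node $i$ has $H$-degree $1+d_i$, and an edge $ij$ has $H$-degree $1+d_i+d_j$. Denote these degrees by $h_\beta$.

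We use the tree bound of F\'eray, M\'eliot and Nikeghbali (2016, Section 9.4). For variables bounded by $M$ with dependency graph $H$, the joint cumulant of the variables with indices $\beta_1,\dots,\beta_j$ is at most $(2M)^j$ in modulus times the number of trees on $\{1,\dots,j\}$ for which $v\mapsto\beta_v$ is a homomorphism into $H$.

A tree on $j\ge3$ vertices has at most $\sum_\beta h_\beta^{j-1}$ homomorphisms into $H$ (Sidorenko, 1994). We recall the argument of Levin and Peres (2017). Let $(X_v)$ be the stationary simple random walk on $H$ indexed by the tree. The number of homomorphisms is $\sum_\beta h_\beta$ times the expectation of $\prod_vh_{X_v}^{\deg v-1}$. The exponents add up to $j-2$, and H\"older's inequality gives the bound.

Put $M_j=\sum_i(1+d_i)^j$, so that $\sum_\beta h_\beta^{j-1}\le2^jM_j$. There are $j^{j-2}\le e^jj!$ trees. If $\kappa_j$ is the $j$th cumulant of $sT+aU+bW$ and $K_j=\ii^j\kappa_j/j!$, we obtain
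\[
|K_j|\le(C|\theta|)^jM_j .
\]
Here $M_2\le CN$, $M_4=N^2L$, $M_3\le\sqrt{M_2M_4}$ and $M_{j+1}\le2\Delta M_j$. This proves the bounds on $K_3$ and $K_4$.

Let $y=\sqrt N|\theta|$, and suppose $|\theta|\le c_0/\Delta$ with $c_0$ small. Then $K_*=\sum_{j\ge3}K_j$ converges and $f=\psi e^{K_*}$. Moreover,
\[
|K_*|\le C\min(c_0y^2,\sqrt Ly^3),\quad |K_*-K_3|\le CLy^4,\quad |K_*-K_3-K_4|\le CL\delta y^5 .
\]
Since $\delta\le L^{1/4}$, expanding $e^{K_*}$ to second order proves the lemma in this range.

If $|\theta|>c_0/\Delta$, then $y>c_0/\delta$, and so $e^{-cy^2}\le C\delta^5e^{-cy^2/2}\le CL^{5/4}e^{-cy^2/2}$. By Lemma \ref{lem:decay}, it is enough to show that $\Lambda(s,a)\ge cN(s^2+a^2)$ on the stated domain. For $|a|\le1/(2\Delta)$, this follows from \eqref{eq:Lambda} if $|s|\le2$, and from $\langle\alpha_i\rangle\ge3/2$ if $2<|s|\le\pi$.

Now assume (C2). At most $N/(4K)$ degrees exceed $B=4K^2$. Let $\mathcal J$ be the set of integers in $[0,B]$ that are the degree of at least $N/\{4K(B+1)\}$ nodes. All but $N/(2K)$ nodes have their degree in $\mathcal J$. By (C2), the differences of elements of $\mathcal J$ have greatest common divisor one. So 1 is an integer combination of these differences, with bounded coefficients. It follows that $|a|$, and then $|s|$, is at most $C\max_{j\in\mathcal J}\langle s+a(j-\bar d)\rangle\le C\sqrt{\Lambda/N}$.
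\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

We may assume that $t>0$, and that $L\le1$, since $\Fd\le C$. Define
\[
h_u(b)=\bE\big[(e^{\ii bW}-e^{-\sigma^2b^2/2})1\{U=u\}\big],\qquad h(a,b)=\sum_ue^{\ii au}h_u(b).
\]
By \eqref{eq:cond} and Lemma \ref{lem:factor}, for all real $a$ and $|b|\le\pi$,
\begin{equation}\label{eq:h}
|h(a,b)|\le C\delta\varrho(a)e^{-cNb^2}+e_N,\qquad \varrho(a)=\sqrt N\int_{-\pi}^\pi e^{-c\Lambda(s,a)}ds .
\end{equation}

The peaks of $\varrho$ are separated, as in Esseen (1945). Indeed, $\sqrt\Lambda$ is even and subadditive. Let $(s_0,a_0)$ minimize $\Lambda$ on a rectangle with sides at most $1$ and $1/\Delta$. On that rectangle, \eqref{eq:Lambda} gives
\[
N(s-s_0)^2+V(a-a_0)^2=\Lambda(s-s_0,a-a_0)\le4\Lambda(s,a).
\]
Consequently,
\begin{equation}\label{eq:rho}
\varrho\le C,\qquad \int_I\varrho\le CN^{-1/2}\quad\text{for every interval $I$ of length at most }1/\Delta .
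\end{equation}

Let $\Omega$ be the ellipse $\{Q\le t\}$ in the coordinates $(u,w)$, and let $I_u$ be its vertical section at $u$. Fourier inversion on each $\cL_u$ gives
\[
\bP(S\le t)-\Fd(t)=\frac1{2\pi}\sum_u\int_{-\pi}^\pi h_u(b)\sum_{w\in I_u\cap\cL_u}e^{-\ii bw}\,db+O\big((1+r)e_N\big).
\]

We replace the inner sum by $\int_{I_u}e^{-\ii bw}dw$. The sum equals $(b/2)/\sin(b/2)$ times the integral over an interval whose endpoints are within distance one of those of $I_u$. So the two differ by at most $C$, uniformly in $|b|\le\pi$. At most $C(1+r\sqrt N)$ values of $u$ contribute. By \eqref{eq:rho}, $\int_{-\pi}^\pi\varrho^2\le C\delta$. The Cauchy--Schwarz inequality, Parseval's identity and \eqref{eq:h} bound the cost of the replacement by
\[
C(1+r\sqrt N)^{1/2}\int_{-\pi}^\pi\Big(\int_{-\pi}^\pi|h(a,b)|^2da\Big)^{1/2}db
\le C(1+r)\delta^{3/2}N^{-1/4}\le C(1+r)\delta^2 .
\]

By Fourier inversion in $u$, what remains is
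\[
\frac1{4\pi^2}\int_{\R}\int_{-\pi}^\pi h(a,b)\,e^{-\ii bw_0}\,\Upsilon(a,b)\,db\,da ,
\]
where $\Upsilon$ is the Fourier transform of the indicator of $\Omega-(0,w_0)$. It is real and even, and
\[
|\Upsilon(a,b)|\le CN\min\big\{t,\ t^{1/4}(\sqrt N|a|)^{-3/2}\big\}.
\]
Split $\{|a|>1/(2\Delta)\}$ into intervals of length $1/(2\Delta)$. By \eqref{eq:h} and \eqref{eq:rho}, this region contributes at most
\[
Ct^{1/4}\delta\sum_{j\ge1}(j/\delta)^{-3/2}+t^{1/4}e_N\le C(1+t)\delta^2 .
\]

On $\{|a|\le1/(2\Delta)\}$, Lemma \ref{lem:edge} and \eqref{eq:cond} give
\[
h=h_*+O\big(Le^{-cN(a^2+b^2)}+e_N\big),\qquad
h_*(a,b)=\frac{\int_{-\pi}^\pi\psi(\theta)\{K_3(s,a,b)-K_3(s,a,0)\}\,ds}{2\pi\PB(T=0)} .
\]
The function $h_*$ is odd and is bounded by $C\sqrt Le^{-cN(a^2+b^2)}$. Thus $h_*\Upsilon$ integrates to zero. Since $e^{-\ii bw_0}=1+O(|b|)$, this region contributes at most $Ct(L+\sqrt{L/N})\le Ct\delta^2$. \qed

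\subsection{Proof of Theorem \ref{thm:lattice}}\label{app:lattice}

Lemma \ref{lem:Pi} shows that $|\Fl|\le C$. So we may assume $L\le1$, and we may replace $\Fl$ by $\Pi$. For $(u,w)\in\cL$,
\[
\bP(U=u,W=w)=\frac{1}{(2\pi)^3\PB(T=0)}\int_{[-\pi,\pi]^3}f(\theta)e^{-\ii(au+bw)}d\theta .
\]
Insert Lemma \ref{lem:edge}, and extend the integral of its main term to $\R^3$. Let $y=(u/\tau,w/\sigma)$, and let $\phi$ be the standard bivariate normal density. We get
\[
\bP(U=u,W=w)=\frac{\phi(y)}{\tau\sigma}\{1+P_1(y)+P_2(y)\}+O(L^{5/4}/N).
\]
Here $P_1$ is an odd polynomial of degree at most 3 with coefficients $O(\sqrt L)$. The polynomial $P_2$ has degree at most 6 and coefficients $O(L)$.

Under $\bP$, the vector $(U/\tau,W/\sigma)$ has mean $y_0=O(N^{-1/2})$ and covariance matrix $\Gamma=I+O(1/N)$. Put $x=\Gamma^{-1/2}(y-y_0)$. Then $|x|^2$ is the value of $S$ at $(u,w)$, and $\tau\sigma=|\Sigma|^{1/2}(1+O(1/N))$. Since $L\ge1/N$, Taylor's formula gives
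\begin{equation}\label{eq:local}
\bP(U=u,W=w)=\frac{\phi(x)}{|\Sigma|^{1/2}}\{1+P_3(x)\}+O\Big(\frac{Le^{-|x|^2/4}+L^{5/4}}N\Big),
\end{equation}
where $P_3(x)=P_1(x)-y_0'x$ is odd with coefficients $O(\sqrt L)$.

Let $t\le t_0=L^{-1/4}$, and sum \eqref{eq:local} over the at most $CNt_0$ points with $|x|^2\le t$. The main term gives $\Pi(t)$, and the remainders give $O(L)$. The term $\phi P_3$ has integral zero over the disc, and its sum is a Riemann sum with cells of diameter $O(N^{-1/2})$. The interior cells contribute an error $O(\sqrt{L/N})$. The boundary cells have total area $O((1+r)N^{-1/2})$, and the integrand is $O(\sqrt Le^{-t/4})$ on them. So this term is $O(\sqrt{L/N})=O(L)$, which proves the theorem for $t\le t_0$.

Finally, $\Pi(\infty)=1+O(N^{-5/4})$ by Lemma \ref{lem:Pi}, and $\Pi(\infty)-\Pi(t_0)\le Ce^{-t_0/4}\le CL$. Hence $\bP(S>t_0)\le CL$, and monotonicity covers $t>t_0$. \qed

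\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The theorem follows from Lemma \ref{lem:Pi}, Theorem \ref{thm:lattice} and the next lemma. We allow $\Sigma$ to be random for later use.

\begin{lemma}\label{lem:lower}
Let $\mu\in\R^2$ be fixed. Let $\Sigma$ be a random symmetric matrix with eigenvalues in $[N/K,KN]$ and mean $\Sigma_0$, such that $\mathbb E\|\Sigma-\Sigma_0\|\le K\sqrt N$. Then
\[
\epsilon:=\sup_t|\mathbb E\Pi(t)-F(t)|\ge cN^{-3/4}.
\]
\end{lemma}

\begin{proof}
Define $\Psi(\rho)=\int_{[0,\infty)}e^{-t/2}J_0(\rho\sqrt t)\,d(\mathbb E\Pi-F)(t)$. Integration by parts and $J_0'=-J_1$ give
\begin{equation}\label{eq:Psi}
|\Psi(\rho)|\le C\epsilon(1+\sqrt\rho).
\end{equation}

Put $\omega_\nu=2\pi\Sigma^{1/2}\nu$ and $\omega^0_\nu=2\pi\Sigma_0^{1/2}\nu$. For $\eta\in\R^2$, Poisson summation gives
\[
\frac1{2\pi|\Sigma|^{1/2}}\sum_{z\in\Z^2}e^{-Q(z)+\ii\eta'\Sigma^{-1/2}(z-\mu)}
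=\frac12\sum_{\nu\in\Z^2}e^{-2\pi\ii\nu'\mu}e^{-|\eta-\omega_\nu|^2/4}.
\]
Average over $|\eta|=\rho$. The left side becomes $\int e^{-t/2}J_0(\rho\sqrt t)\,d\Pi$, and the term $\nu=0$ becomes the same integral against $dF$. Let $\zeta$ be an independent $N(0,2I)$ vector. For every bounded measurable $g$ with compact support, we obtain
\begin{equation}\label{eq:test}
\int_0^\infty\Psi(\rho)g(\rho)\rho\,d\rho=\sum_{\nu\ne0}\cos(2\pi\nu'\mu)\,\mathbb Eg(|\omega_\nu+\zeta|).
\end{equation}

We choose $g$ so that the right side does not cancel. Let $g_v(\rho)=e^{-v\rho^2/N}$ and
\[
\Theta(v)=\sum_{\nu\in\Z^2}\cos(2\pi\nu'\mu)g_v(|\omega_\nu^0|).
\]
By Poisson summation, $\Theta(v)$ is the density at $\mu$ of the law $N(0,2v\Sigma_0/N)$ reduced modulo $\Z^2$. There is a small constant $v_1$ such that $\Theta(v_1)\ge2$ whenever $\mu$ is within $\sqrt{v_1}$ of $\Z^2$. There is then a constant $v_2$ such that $\Theta(v_2)\le1/2$ for all other $\mu$. Fix $v\in\{v_1,v_2\}$ with $|\Theta(v)-1|\ge1/2$.

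Let $\mathcal I$ be the union of the intervals $\{\rho\ge0:|\rho-|\omega^0_\nu||\le B'\}$ over $0<|\nu|\le B$, and take $g=g_v1_{\mathcal I}$. A Gaussian integral shows that $\mathbb Eg_v(|\omega_\nu+\zeta|)$ and $g_v(|\omega^0_\nu|)$ are both at most $e^{-c|\nu|^2}$. So the terms with $|\nu|>B$ are negligible for a large constant $B$.

For $0<|\nu|\le B$, we have $\mathbb E\big||\omega_\nu+\zeta|-|\omega_\nu^0|\big|\le CB$. The function $g_v$ has Lipschitz constant $O(N^{-1/2})$. By Markov's inequality,
\[
\big|\mathbb Eg(|\omega_\nu+\zeta|)-g_v(|\omega^0_\nu|)\big|\le CB(1/B'+N^{-1/2}).
\]
Choose $B$, then $B'$, then $N$ large. The right side of \eqref{eq:test} is then within $1/4$ of $\Theta(v)-1$, so its modulus is at least $1/4$. On the other hand, $\mathcal I$ has bounded length and lies in $[0,C\sqrt N]$. By \eqref{eq:Psi}, the left side of \eqref{eq:test} has modulus at most $C\epsilon N^{3/4}$.
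\end{proof}

\subsection{Proof of Theorem \ref{thm:mst}}\label{app:mst}

We first bound the lattice term when $V$ fluctuates, and then show that it does fluctuate for the $k$-MST.

\begin{lemma}\label{lem:avg}
Let $G$ be a random graph that satisfies (C1) almost surely, with $n$, $m$ and $|G|$ nonrandom. Suppose that $Y=(V-\mathbb EV)/\sqrt N$ satisfies $\mathbb EY^4\le K$ and $|\mathbb Ee^{\ii uY}|\le e^{-u^2/K}$ for $|u|\le\sqrt N/K$. Then, for all $t\ge0$,
\[
\big(\mathbb E|\Fl(t)-F(t)|^2\big)^{1/2}\le CN^{-3/4}(\log N)^{3/2}.
\]
\end{lemma}

\begin{proof}
The first bound of Lemma \ref{lem:Pi} suffices unless $N^{-1/4}\le r\le\sqrt{\log N}$, so assume this.

Let $\vartheta$ be a smooth even probability density supported in the unit disc, with Fourier transform $\hat\vartheta$. Convolve the indicator of the ellipse with $N^{1/2}\vartheta(N^{1/4}\cdot)$. A displacement of length $N^{-1/4}$ changes $\sqrt Q$ by at most $CN^{-3/4}$. So the lattice count lies between the smoothed counts at the nonrandom radii $r_\pm=r\pm CN^{-3/4}$. Write $\|\nu\|=(\nu'\Sigma\nu)^{1/2}$. Poisson summation gives
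\begin{gather*}
|D(t)|\,|\Sigma|^{-1/2}\le CrN^{-3/4}+|H(r_+)|+|H(r_-)|,\\
H(r)=\sum_{\nu\ne0}\cos(2\pi\nu'\mu)\,\hat\vartheta(2\pi N^{-1/4}\nu)\,\frac{rJ_1(2\pi r\|\nu\|)}{\|\nu\|}.
\end{gather*}
We estimate $H(r)$; the same estimate applies at $r_\pm$.

The terms with $|\nu|>N^{0.3}$ contribute $O(1/N)$, because $\hat\vartheta$ decays rapidly. In the other terms we use
\[
\frac{rJ_1(2\pi r\|\nu\|)}{\|\nu\|}=\frac{\sqrt r\cos(2\pi r\|\nu\|-3\pi/4)}{\pi\|\nu\|^{3/2}}+O\big(r^{-1/2}\|\nu\|^{-5/2}\big),
\]
whose remainders add up to $O(1/N)$. Put $a=p\nu_1-q\nu_2$, $b=\nu_1+\nu_2$, and
\[
\ell(\nu)=\Big(pq\frac{\mathbb EV}Na^2+p^2q^2\frac{|G|}Nb^2\Big)^{1/2},\qquad \lambda(\nu)=\frac{pq\,a^2}{2\ell(\nu)} .
\]
By \eqref{eq:Sigma} and Taylor's formula,
\[
\|\nu\|=\sqrt N\,\ell(\nu)+\lambda(\nu)Y+O\big(|\nu|N^{-1/2}(1+Y^2)\big).
\]
Replace $\|\nu\|$ by the first two terms in the phase, and by the first term in the amplitude. The total cost is at most
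\[
C(1+r)^2(1+Y^2)N^{-5/4}\sum_{0<|\nu|\le N^{0.3}}|\nu|^{-1/2}\le C(1+r)^2(1+Y^2)N^{-0.8}.
\]
We are left with the real part of
\[
\sqrt r\,N^{-3/4}\sum_{0<|\nu|\le N^{0.3}}c_\nu|\nu|^{-3/2}e^{2\pi\ii r\lambda(\nu)Y},
\]
where the $c_\nu$ are bounded and nonrandom.

Consider the part of this last sum with $M\le|\nu|<2M$. Since $r\lambda(\nu)=o(\sqrt N)$, its second moment is at most
\begin{equation}\label{eq:shell}
CM^{-3}\sum_{\nu,\tilde\nu}\exp\big\{-cr^2(\lambda(\nu)-\lambda(\tilde\nu))^2\big\}.
\end{equation}
Parametrize $\nu$ by $b\in\Z$ and $a\in\Z-qb$, and $\tilde\nu$ likewise by $\tilde b$ and $\tilde a$. All four coordinates are $O(M)$. In this range, $\partial\lambda/\partial|a|\ge c|a|/M$.

By symmetry we may restrict to $|\tilde a|\ge|a|$. Fix $\nu$ and $\tilde b$. At most two values of $\tilde a$ have $|\tilde a|<1$. For each sign of the remaining $\tilde a$, the values $\lambda(\tilde\nu)$ are at least $c(1+|a|)/M$ apart. So the sum over $\tilde a$ is at most $C\{1+M/(r(1+|a|))\}$. Summing over $a$, $b$ and $\tilde b$ shows that \eqref{eq:shell} is at most $C(1+r^{-1}\log N)$.

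There are $O(\log N)$ dyadic values of $M$. By Minkowski's inequality,
\[
(\mathbb EH(r)^2)^{1/2}\le CN^{-3/4}\big\{(1+r)^2+\sqrt{r+\log N}\,\log N\big\}.
\]
The factor $e^{-r^2/2}$ in $\Fl$ absorbs the powers of $r$.
\end{proof}

In the rest of the proof, constants may also depend on $d$, $k$ and $f_0$. Almost surely all interpoint distances are distinct.

\paragraph{Step 1: degrees and stability.}
We build the forests $\cT_1,\dots,\cT_k$ together by Kruskal's algorithm (see Janson and Sorkin, 2022). Pairs of points are examined in order of increasing length. Each is put into the first forest in which it closes no cycle, and is rejected if there is none. At any stage, points connected in $\cT_j$ are connected in all earlier forests. Call two points \emph{linked} once they are connected in $\cT_k$. A pair is rejected exactly when its ends are already linked.

Suppose $vu,vu'\in\cT_j$ meet at an angle below $60^\circ$, with $vu'$ the longer. Then $uu'$ is shorter than $vu'$. It must belong to an earlier forest, since otherwise $vu'$ would close a cycle in $\cT_j$. So the $s$ neighbors of $v$ in $\cT_j$ within a cone of angular diameter below $60^\circ$ span a clique covered by $j-1$ forests. This gives $s(s-1)/2\le(j-1)(s-1)$, and so $s\le2k$. Hence all degrees are at most some $\Delta_0=\Delta_0(d,k)$. For $N>2\Delta_0+1$, the complement of any union of these forests is connected. Each $\cT_j$ is therefore a spanning tree, and $|G|=k(N-1)$.

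Adding one edge to a weighted graph changes its minimum spanning forest by at most two edges, and adds at most one edge to the set of unused edges. By induction, it changes the union of $k$ successive forests by at most $2k$ edges. Rejected pairs have no effect on the algorithm. So inserting a point amounts to adding at most $\Delta_0$ edges, and moving one point changes $V$ by at most $C$. The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
{\rm Var}(V)\le CN .
\end{equation}

\paragraph{Step 2: a local switch.}
We construct shielded configurations whose effects on $V$ are independent. Penrose and Peres (2011) use this general strategy for local limit theorems.

Let $e_1,e_2$ be the first two coordinate vectors. In the cube $[-12,12]^d$, consider the sphere $\{|x|=10\}$ together with the two segments $\{se_1:3.5\le|s|\le10\}$. This set is connected because $d\ge2$. Fix a finite $0.1$-net in it that contains $\pm3.5e_1$. By a \emph{cell} we mean a ball of a fixed radius $\eta<0.01$, small enough that the cells below are disjoint. Call the cube a \emph{block} if it contains the following points and no others:
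\begin{itemize}
\item $2\Delta_0+1$ points in each \emph{wall cell}, centered at a point of the net;
\item $k$ points in each of the two \emph{tip cells}, centered at $\pm3e_1$;
\item one point in the union of the two cells centered at $\pm2e_1+e_2$, and one point in the union of the two cells centered at $\pm2e_1-e_2$.
\end{itemize}
We call the last two points \emph{pendants}, and the two unions their \emph{switch regions}. The wall and tip points form the \emph{frame}.

Suppose a point is within distance 1 of every point of a wall cell. It has at most $\Delta_0$ neighbors in $G$, so it is linked to a strict majority of that cell once all pairs of length at most 1 have been examined. Any two such points are then linked to each other. Applying this along the net and to the tips shows that the whole frame is linked by that stage.

A pendant $y$ is at distance between $1.39$ and $1.44$ from the $k$ points of the tip cell on its side. It is at distance above $1.7$ from all other points. Its first $k$ pairs therefore enter $\cT_1,\dots,\cT_k$ in turn, and they link it to the frame.

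Every later pair at $y$ is rejected. This is clear for pairs inside the block. If $z$ is outside the block, then some wall cell lies within distance $|z|-9.8$ of $z$, whereas $|z-y|>|z|-2.3$. One of the pairs from $z$ to that cell is rejected. So $z$ is linked to the frame before $yz$ is examined.

Thus a pendant is a leaf of every forest, and it has no effect on the fate of any pair of other points. The graph $G$ consists of the $k$-MST of the points that are not pendants, together with the edges from each pendant to its tip cell.

Suppose that $j\in\{0,1,2\}$ pendants of a block lie on the side of $+3e_1$. Let $d_v^0$ denote degrees with the pendants removed. The two tip cells contribute
\begin{equation}\label{eq:switch}
\sum_{v\text{ near }3e_1}(d^0_v+j)^2+\sum_{v\text{ near }-3e_1}(d_v^0+2-j)^2
\end{equation}
to $\sum_id_i^2$, and no other degree depends on $j$. The second difference of \eqref{eq:switch} in $j$ is $4k$. So it is a bounded, integer-valued and nonconstant function of $j$, whatever the rest of the configuration is.

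\paragraph{Step 3: there are many blocks.}
Tile $\R^d$ by cubes of volume $1/N$, and identify each with $[-12,12]^d$ by translation and scaling. Let $f_N$ equal the average of $f_0$ on each cube, so that $f_N\to f_0$ in $L^1$. For some $B$, the set $\{1/B<f_0<B\}$ has positive measure. Hence at least $cN$ cubes have $1/(2B)\le f_N\le2B$. For any fixed $\epsilon>0$, the integral of $|f_0-f_N|$ is at most $\epsilon/N$ on all but $o(N)$ cubes. Taking $\epsilon$ small, we can fix $cN$ cubes that have probability at most $C/N$ and in which every cell has probability at least $c/N$.

By the multinomial formula, each of these cubes is a block with probability at least $c$. From now on, only blocks among these cubes are counted. Moving one observation changes their number by at most two. By McDiarmid's inequality, the event $\mathcal A$ that there are at least $cN$ blocks has probability at least $1-e^{-cN}$.

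Let $\cF$ record the position of every observation that is not a pendant of a block, and the switch region of every pendant. Then $\mathcal A\in\cF$. Given $\cF$, the pendants are independent, with density proportional to $f_0$ on their switch regions. The numbers $j$ of the different blocks are therefore independent, and each takes each of the values $0,1,2$ with probability at least $c$.

\paragraph{Step 4: conclusion.}
On $\mathcal A$, at least $cN$ nodes are pendants and have degree $k$, while $\bar d\ge k+1/2$. So $V\ge cN$, and (C1) holds with a suitable constant.

In each block, a given tip point has degree equal to an $\cF$-measurable number plus $j$. This degree avoids any given residue class modulo $h\ge2$ with conditional probability at least $c$. The residue classes cut out only finitely many subsets of $\{0,\dots,\Delta_0\}$. By Hoeffding's inequality, the event $\mathcal A'$ that both $\mathcal A$ and (C2) hold, with a suitable constant, has probability at least $1-e^{-cN}$. Since $L\le C/N$, Theorem \ref{thm:lattice} proves part (a).

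On $\mathcal A$, and given $\cF$, it follows from \eqref{eq:switch} that $V-\mathbb E(V\mid\cF)$ is a sum of between $cN$ and $N$ independent centered variables. They are bounded by $C$ and have variance at least $c$. Each therefore has characteristic function of modulus at most $e^{-cu^2}$ for $|u|\le c$. So Lemma \ref{lem:avg} applies to the conditional law given $\cF$. Together with part (a), it gives the last inequality in part (b).

By exchangeability, $\mathbb P(S\le t)=\mathbb E\,\bP(S\le t)$. This gives the middle inequality. With part (a) and Lemma \ref{lem:Pi}, it also gives
\[
\mathbb P(S\le t)=\mathbb E\{\Pi(t)\mid\mathcal A'\}+O(1/N),
\]
uniformly in $t$. The vector $\mu$ is nonrandom. By \eqref{eq:Sigma} and \eqref{eq:ES}, the law of $\Sigma$ given $\mathcal A'$ satisfies the hypotheses of Lemma \ref{lem:lower}, with a suitable constant. That lemma gives the first inequality in part (b). \qed

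\end{document}
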